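# A Short Self-Contained Proof of the Confidence Intervals for Label Probabilities in Programmatic Weak Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Programmatic weak supervision infers labels from the rough guesses of labeling functions (LFs). Álvarez, Mazuelas, An, and Dasgupta showed that such guesses also yield confidence intervals for the label probabilities in any group of instances. Their main theorem expresses the endpoints as the values of two unconstrained optimization problems, bounds the effect of estimation errors, and establishes simultaneous coverage. Its proof computes a conjugate function and then invokes strong duality, which carries the whole difficulty. This paper proves the theorem at full strength without any duality, minimax, or separation theorem. The proof maximizes one quadratic function, takes one derivative, and uses the fact that a finite set of positive numbers is bounded away from zero. The accompanying guarantees on optimality and minimax predictions follow in a few more lines.

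## I. Introduction

Labeled data are expensive, and programmatic weak supervision replaces them with the guesses of inexpensive labeling functions (LFs) [2]. Since the dependences among LFs are seldom known, several methods consider all the labelings that agree with estimates of the LFs' behavior [3]–[5]. Álvarez, Mazuelas, An, and Dasgupta [1] use such an uncertainty set to obtain confidence intervals for the proportion of each label in any group of instances.

The main result on these intervals is [1, Theorem 1]. Its proof rests on a lemma that forms a Lagrange dual, evaluates a conjugate function, merges pairs of multipliers, and quotes strong duality for affine constraints. The quoted step is substantial: Farkas' lemma is a special case of the theorem (see the Appendix). A complete proof along those lines therefore includes a proof of linear programming duality, with attainment of the dual optimum.

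Existing elementary proofs of that duality commonly have two stages. Farkas' lemma is first obtained from the closedness of finitely generated cones [6] or by induction [7], [8], and duality is then deduced from it. Other proofs use perturbed constraints [9], polarity [10], or covering theorems [11]. The work closest to ours is that of Korman, McCann, and Seis [12], who penalize the constraints quadratically, as McShane did for the multiplier rule [13]. They pass to a limit in the penalty, which gives the optimal value but does not by itself give a dual solution.

This paper presents a direct proof of [1, Theorem 1] in which a single, finite penalty produces the dual solution. It is known that a finite penalty suffices for linear programs [14], [15], as a consequence of their optimality conditions. We proceed in the opposite direction: we obtain this fact by counting sets of maximizers, and duality follows. The counting idea also has precedents. In dual form, it says that the subgradients of a polyhedral function stay away from zero outside its minimizers, a property behind finite termination results [16], [17]. A similar count fixes a penalty constant in [11]. The theorems below are those of [1], and the contributions lie in their proofs.

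- We obtain the formulas for the endpoints, and the existence of dual solutions, without auxiliary lemmas, sequences, induction, or constraint qualifications.
- We obtain the error bounds by substituting the actual labels into the dual objective, with no further use of duality.
- We deduce the guarantees in [1, Theorems 2–4] from the same identity, without a minimax theorem.

Section II sets up the problem. Section III proves the main theorem and compares the proof with existing ones. Section IV treats minimax predictions.

*Notation:* For vectors, $|\cdot|$ and $\preceq$ act component-wise, $v^{(s)}$ is the $s$-th component of $\mathbf v$, and $\|\cdot\|$ is the Euclidean norm. We write $\Delta(\mathcal Y)$ for the distributions on $\mathcal Y$ and $\mathbb I\{\cdot\}$ for an indicator.

## II. Uncertainty sets for programmatic weak supervision

This section recalls the setting of [1] and rewrites its constraints as one equation.

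### A. Problem formulation

Each instance $i\in\{1,\ldots,n\}$ has an unknown label $y_i\in\mathcal Y=\{1,\ldots,T\}$ and an array $\Lambda_i$ of LFs' guesses. Let $\Phi(\Lambda,y)\in\mathbb R^d$ be an arbitrary feature mapping. A *group* is a non-empty set $\mathcal I\subseteq\{1,\ldots,n\}$. For $\mathrm p=(\mathrm p_1,\ldots,\mathrm p_n)\in\Delta(\mathcal Y)^n$, define

$$
\boldsymbol\phi(\mathrm p)=\frac1n\sum_{i=1}^n\sum_{y\in\mathcal Y}\mathrm p_i(y)\,\Phi(\Lambda_i,y),
\qquad
\mathrm p_{\mathcal I}(y)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathrm p_i(y).
$$

Let $\mathrm p^*$ consist of the point masses at the actual labels. Then $\mathrm p^*_{\mathcal I}(y)$ is the actual probability of label $y$ in group $\mathcal I$, and $\boldsymbol\tau=\boldsymbol\phi(\mathrm p^*)$ is the exact feature expectation. An estimate $\widehat{\boldsymbol\tau}$ and an error assessment $\boldsymbol\lambda\succeq\mathbf 0$ determine the uncertainty set

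$$
\mathcal U=\big\{\mathrm p\in\Delta(\mathcal Y)^n:\ |\boldsymbol\phi(\mathrm p)-\widehat{\boldsymbol\tau}|\preceq\boldsymbol\lambda\big\}.\tag{1}
$$

### B. Uncertainty sets as zeros of a residual

Consider the compact convex set and the affine residual

$$
\mathcal X=\Delta(\mathcal Y)^n\times\{\mathbf t\in\mathbb R^d:|\mathbf t-\widehat{\boldsymbol\tau}|\preceq\boldsymbol\lambda\},
\qquad
\mathbf r(\mathrm p,\mathbf t)=\boldsymbol\phi(\mathrm p)-\mathbf t.
$$

The elements of $\mathcal U$ are exactly the first components of the zeros of $\mathbf r$ in $\mathcal X$.

Given real weights $w(i,\tilde y)$, let $f(\mathrm p)=\frac1n\sum_{i,\tilde y}\mathrm p_i(\tilde y)w(i,\tilde y)$, and write $f(x)=f(\mathrm p)$ for $x=(\mathrm p,\mathbf t)$. For $\boldsymbol\mu\in\mathbb R^d$, define

$$
D_f(\boldsymbol\mu)=\max_{x\in\mathcal X}\ \big\{f(x)+\boldsymbol\mu^\top\mathbf r(x)\big\}.\tag{2}
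$$

Maximizing separately over $\mathbf t$ and each $\mathrm p_i$ gives

$$
D_f(\boldsymbol\mu)=-\widehat{\boldsymbol\tau}^\top\boldsymbol\mu+\boldsymbol\lambda^\top|\boldsymbol\mu|+\frac1n\sum_{i=1}^n\max_{\tilde y\in\mathcal Y}\big\{\Phi(\Lambda_i,\tilde y)^\top\boldsymbol\mu+w(i,\tilde y)\big\}.\tag{3}
$$

Let $\mathcal F(\boldsymbol\mu)$ be the set of maximizers in (2). A point $(\mathrm p,\mathbf t)\in\mathcal X$ belongs to it exactly when each $\mathrm p_i$ is supported on the labels attaining the $i$-th maximum in (3), and $t^{(s)}=\widehat\tau^{(s)}-\lambda^{(s)}\operatorname{sign}\mu^{(s)}$ whenever $\mu^{(s)}\neq0$. Thus $\mathcal F(\boldsymbol\mu)$ is non-empty, compact, and determined by $n$ subsets of $\mathcal Y$ and $d$ signs in $\{-1,0,1\}$. In particular, *only finitely many distinct sets $\mathcal F(\boldsymbol\mu)$ occur.*

## III. Confidence intervals for label probabilities

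This section proves the main theorem using only the observations above.

The confidence interval for a group $\mathcal I$ and a label $y$ has endpoints

$$
\underline{\mathrm p}_{\mathcal I}(y)=\min_{\mathrm p\in\mathcal U}\mathrm p_{\mathcal I}(y),
\qquad
\overline{\mathrm p}_{\mathcal I}(y)=\max_{\mathrm p\in\mathcal U}\mathrm p_{\mathcal I}(y).\tag{4}
$$

The next result relates them to the following problems over $\boldsymbol\mu\in\mathbb R^d$:

$$
\min_{\boldsymbol\mu}\ -\widehat{\boldsymbol\tau}^\top\boldsymbol\mu+\boldsymbol\lambda^\top|\boldsymbol\mu|+\frac1n\sum_{i=1}^n\max_{\tilde y\in\mathcal Y}\Big\{\Phi(\Lambda_i,\tilde y)^\top\boldsymbol\mu+\frac n{|\mathcal I|}\mathbb I\{i\in\mathcal I,\tilde y=y\}\Big\},\tag{5}
$$

$$
\max_{\boldsymbol\mu}\ -\widehat{\boldsymbol\tau}^\top\boldsymbol\mu-\boldsymbol\lambda^\top|\boldsymbol\mu|+\frac1n\sum_{i=1}^n\min_{\tilde y\in\mathcal Y}\Big\{\Phi(\Lambda_i,\tilde y)^\top\boldsymbol\mu+\frac n{|\mathcal I|}\mathbb I\{i\in\mathcal I,\tilde y=y\}\Big\}.\tag{6}
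$$

**Theorem 1** ([1, Theorem 1]). Suppose that $\mathcal U$ is non-empty.

(a) For every group $\mathcal I$ and label $y$, problems (5) and (6) have solutions, and their optimal values are $\overline{\mathrm p}_{\mathcal I}(y)$ and $\underline{\mathrm p}_{\mathcal I}(y)$, respectively.

(b) Any solutions $\overline{\boldsymbol\mu}$ of (5) and $\underline{\boldsymbol\mu}$ of (6) satisfy

$$
\underline{\mathrm p}_{\mathcal I}(y)-\underline\varepsilon\ \le\ \mathrm p^*_{\mathcal I}(y)\ \le\ \overline{\mathrm p}_{\mathcal I}(y)+\overline\varepsilon,\tag{7}
$$

where $\overline\varepsilon=(|\boldsymbol\tau-\widehat{\boldsymbol\tau}|-\boldsymbol\lambda)^\top|\overline{\boldsymbol\mu}|$ and $\underline\varepsilon=(|\boldsymbol\tau-\widehat{\boldsymbol\tau}|-\boldsymbol\lambda)^\top|\underline{\boldsymbol\mu}|$.

(c) If $\mathbb P\{|\boldsymbol\tau-\widehat{\boldsymbol\tau}|\preceq\boldsymbol\lambda\}\ge1-\delta$, then with probability at least $1-\delta$ the inclusion $\mathrm p^*_{\mathcal I}(y)\in[\underline{\mathrm p}_{\mathcal I}(y),\overline{\mathrm p}_{\mathcal I}(y)]$ holds for all groups and labels at once.

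*Proof.* (a) We show that, for every $f$ as in Section II-B,

$$
\max_{\mathrm p\in\mathcal U}f(\mathrm p)=\min_{\boldsymbol\mu}D_f(\boldsymbol\mu).\tag{8}
$$

Evaluating (2) at the zeros of $\mathbf r$ gives $f(\mathrm p)\le D_f(\boldsymbol\mu)$ for all $\mathrm p\in\mathcal U$ and all $\boldsymbol\mu$. Equality holds when the zero lies in $\mathcal F(\boldsymbol\mu)$. It is therefore enough to find one set $\mathcal F(\boldsymbol\mu)$ that contains a zero of $\mathbf r$.

As $\boldsymbol\mu$ varies, $\min_{x\in\mathcal F(\boldsymbol\mu)}\|\mathbf r(x)\|^2$ takes finitely many values. Fix $\eta>0$ below all the positive ones, and fix $k>(\max_{\mathcal X}f-\min_{\mathcal X}f)/\eta$. Let

$$
x_0\in\arg\max_{x\in\mathcal X}\ \big\{f(x)-k\|\mathbf r(x)\|^2\big\},
\qquad
\boldsymbol\mu_0=-2k\,\mathbf r(x_0).\tag{9}
$$

Since $\mathcal U$ is non-empty, $\mathbf r$ has a zero $z\in\mathcal X$. Comparing $x_0$ with $z$ gives $k\|\mathbf r(x_0)\|^2\le f(x_0)-f(z)<k\eta$.

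For any $x\in\mathcal X$, the derivative of the objective in (9) at $x_0$ along the segment toward $x$ is non-positive, that is,

$$
f(x)-f(x_0)+\boldsymbol\mu_0^\top\big(\mathbf r(x)-\mathbf r(x_0)\big)\le0.
$$

This says that $x_0\in\mathcal F(\boldsymbol\mu_0)$. The minimum of $\|\mathbf r\|^2$ over $\mathcal F(\boldsymbol\mu_0)$ is then less than $\eta$, so it is zero. This proves (8), with the minimum attained at $\boldsymbol\mu_0$.

Now take $w(i,\tilde y)=\frac n{|\mathcal I|}\mathbb I\{i\in\mathcal I,\tilde y=y\}$, so that $f(\mathrm p)=\mathrm p_{\mathcal I}(y)$. By (3), the objectives of (5) and (6) are $D_f(\boldsymbol\mu)$ and $-D_{-f}(-\boldsymbol\mu)$. Hence (a) is (8) for $f$ and for $-f$.

(b) Choosing $\tilde y=y_i$ in each maximum of (3) gives

$$
D_f(\boldsymbol\mu)\ \ge\ f(\mathrm p^*)+(\boldsymbol\tau-\widehat{\boldsymbol\tau})^\top\boldsymbol\mu+\boldsymbol\lambda^\top|\boldsymbol\mu|\ \ge\ f(\mathrm p^*)-(|\boldsymbol\tau-\widehat{\boldsymbol\tau}|-\boldsymbol\lambda)^\top|\boldsymbol\mu|.
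$$

By (a), this inequality for $(f,\overline{\boldsymbol\mu})$ is the upper bound in (7), and for $(-f,-\underline{\boldsymbol\mu})$ it is the lower bound.

(c) The event $|\boldsymbol\tau-\widehat{\boldsymbol\tau}|\preceq\boldsymbol\lambda$ is the event $\mathrm p^*\in\mathcal U$. On it, all the inclusions hold by (4). ∎

The proof above needs no assumption beyond $\mathcal U\neq\emptyset$. Features may be redundant, components of $\boldsymbol\lambda$ may vanish, and $\mathcal U$ may lie in the boundary of $\Delta(\mathcal Y)^n$. The bounds in (7) also hold when $\overline\varepsilon$ or $\underline\varepsilon$ is negative.

### A. Comparison with existing proofs

The complete proof consists of Section II-B and the argument above. Its only external ingredient is that a continuous function attains its extrema on a compact set. Table I compares it with the proof in [1], made self-contained through the short proof of Farkas' lemma in [6].

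**Table I.** Steps in a complete proof of Theorem 1.

| Task | Proof in [1], completed with [6] | Present proof |
|---|---|---|
| Find the dual objective | Split multipliers, compute a conjugate, merge multipliers | Maximize each factor in (2) |
| Use that the constraints are polyhedral | Prove that cones are closed, using minimal supports and subsequences | Count the sets $\mathcal F(\boldsymbol\mu)$ |
| Produce a multiplier | Take a nearest point and differentiate | Take a maximizer in (9) and differentiate |
| Pass from Farkas' lemma to duality | Apply it to an enlarged system and normalize the certificate | Not needed |
| Prove (7) | Apply duality again, to a second uncertainty set | Substitute $\tilde y=y_i$ |

Using an inductive proof of Farkas' lemma [7], [8] changes the second and third steps of the existing route and leaves the others in place. The fourth step disappears here because $f$ has coefficient one in (9) from the start. Compared with the penalty proof in [12], the choice of $\eta$ removes the passage to the limit and supplies the dual solutions that (7) requires.

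### B. Optimality of confidence intervals

Let $\overline{\mathrm p}^*_{\mathcal I}(y)$ and $\underline{\mathrm p}^*_{\mathcal I}(y)$ be the endpoints in (4) for $\widehat{\boldsymbol\tau}=\boldsymbol\tau$ and $\boldsymbol\lambda=\mathbf 0$. That uncertainty set contains $\mathrm p^*$, so the corresponding problems (5) and (6) have solutions $\overline{\boldsymbol\mu}^*$ and $\underline{\boldsymbol\mu}^*$. The next result compares the two intervals by a condensed form of the argument in [1].

**Theorem 2** ([1, Theorem 2]). If $\mathcal U$ is non-empty and $c=\big\||\boldsymbol\tau-\widehat{\boldsymbol\tau}|+\boldsymbol\lambda\big\|_\infty$, then

$$
|\overline{\mathrm p}_{\mathcal I}(y)-\overline{\mathrm p}^*_{\mathcal I}(y)|\le c\max(\|\overline{\boldsymbol\mu}\|_1,\|\overline{\boldsymbol\mu}^*\|_1),
\qquad
|\underline{\mathrm p}_{\mathcal I}(y)-\underline{\mathrm p}^*_{\mathcal I}(y)|\le c\max(\|\underline{\boldsymbol\mu}\|_1,\|\underline{\boldsymbol\mu}^*\|_1).
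$$

*Proof.* Take $f(\mathrm p)=\mathrm p_{\mathcal I}(y)$, and let $D_f^*$ be (3) with $\widehat{\boldsymbol\tau}=\boldsymbol\tau$ and $\boldsymbol\lambda=\mathbf 0$. Then $|D_f(\boldsymbol\mu)-D^*_f(\boldsymbol\mu)|\le c\|\boldsymbol\mu\|_1$, so

$$
-c\|\overline{\boldsymbol\mu}\|_1\le (D_f-D_f^*)(\overline{\boldsymbol\mu})\le\min D_f-\min D_f^*\le (D_f-D_f^*)(\overline{\boldsymbol\mu}^*)\le c\|\overline{\boldsymbol\mu}^*\|_1.
$$

By (8), this gives the first bound. The same chain for $-f$, with minimizers $-\underline{\boldsymbol\mu}$ and $-\underline{\boldsymbol\mu}^*$, gives the second. ∎

## IV. Minimax probabilistic predictions

This section derives the guarantees of [1] for predictions from identity (8).

For $\mathrm h,\mathrm p\in\Delta(\mathcal Y)^n$, the expected log-loss is $\ell(\mathrm h,\mathrm p)=-\frac1n\sum_{i,y}\mathrm p_i(y)\log\mathrm h_i(y)$, with $0\log0=0$. The minimax risk is $R(\mathcal U)=\inf_{\mathrm h}\max_{\mathrm p\in\mathcal U}\ell(\mathrm h,\mathrm p)$. Writing $Z_i(\boldsymbol\mu)=\sum_y\exp\{\Phi(\Lambda_i,y)^\top\boldsymbol\mu\}$, define

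$$
\mathrm h^{\boldsymbol\mu}_i(y)=\frac{\exp\{\Phi(\Lambda_i,y)^\top\boldsymbol\mu\}}{Z_i(\boldsymbol\mu)},
\qquad
G(\boldsymbol\mu)=-\widehat{\boldsymbol\tau}^\top\boldsymbol\mu+\boldsymbol\lambda^\top|\boldsymbol\mu|+\frac1n\sum_{i=1}^n\log Z_i(\boldsymbol\mu).
$$

**Theorem 3** ([1, Theorems 3 and 4]). If $\mathcal U$ is non-empty, then $R(\mathcal U)=\inf G$. If $\boldsymbol\mu^*$ minimizes $G$, then $\mathrm h=\mathrm h^{\boldsymbol\mu^*}$ attains the minimax risk and

$$
\ell(\mathrm h,\mathrm p^*)\le R(\mathcal U)+(|\boldsymbol\tau-\widehat{\boldsymbol\tau}|-\boldsymbol\lambda)^\top|\boldsymbol\mu^*|.\tag{10}
$$

Moreover, for every group and label, $\mathrm h_{\mathcal I}(y)\in[\underline{\mathrm p}_{\mathcal I}(y),\overline{\mathrm p}_{\mathcal I}(y)]$ and

$$
|\mathrm h_{\mathcal I}(y)-\mathrm p^*_{\mathcal I}(y)|\le\max\big(\overline{\mathrm p}_{\mathcal I}(y)-\mathrm h_{\mathcal I}(y)+\overline\varepsilon,\ \ \mathrm h_{\mathcal I}(y)-\underline{\mathrm p}_{\mathcal I}(y)+\underline\varepsilon\big).\tag{11}
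$$

*Proof.* For all $\boldsymbol\mu$ and $\mathrm p$,

$$
\ell(\mathrm h^{\boldsymbol\mu},\mathrm p)=\frac1n\sum_{i=1}^n\log Z_i(\boldsymbol\mu)-\boldsymbol\phi(\mathrm p)^\top\boldsymbol\mu\ \le\ G(\boldsymbol\mu)+(|\boldsymbol\phi(\mathrm p)-\widehat{\boldsymbol\tau}|-\boldsymbol\lambda)^\top|\boldsymbol\mu|.\tag{12}
$$

Hence the worst-case loss of $\mathrm h^{\boldsymbol\mu}$ over $\mathcal U$ is at most $G(\boldsymbol\mu)$.

Conversely, let $\mathrm g\in\Delta(\mathcal Y)^n$ have positive entries, and take $w(i,y)=-\log\mathrm g_i(y)$, so that $f=\ell(\mathrm g,\cdot)$. A maximum is at least the average under $\mathrm g_i$, so

$$
\max_y\ \exp\{\Phi(\Lambda_i,y)^\top\boldsymbol\mu\}/\mathrm g_i(y)\ \ge\ Z_i(\boldsymbol\mu).
$$

Thus $D_f\ge G$, and (8) gives $\max_{\mathcal U}\ell(\mathrm g,\cdot)\ge\inf G$. For arbitrary $\mathrm g$, apply this bound to $(1-\alpha)\mathrm g+\alpha/T$, whose loss is at most $\ell(\mathrm g,\cdot)-\log(1-\alpha)$, and let $\alpha\downarrow0$. Therefore $R(\mathcal U)=\inf G$, and $\mathrm h$ attains it. Inequality (10) is (12) at $\boldsymbol\mu^*$ and $\mathrm p^*$.

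The gradient of $\frac1n\sum_i\log Z_i$ at $\boldsymbol\mu^*$ is $\boldsymbol\phi(\mathrm h)$. The derivatives of $G$ at $\boldsymbol\mu^*$ in the two directions along coordinate $s$ are therefore at most $\pm(\boldsymbol\phi(\mathrm h)-\widehat{\boldsymbol\tau})^{(s)}+\lambda^{(s)}$. Both are non-negative by minimality, so $\mathrm h\in\mathcal U$. The inclusion of $\mathrm h_{\mathcal I}(y)$ now follows from (4). Subtracting $\mathrm h_{\mathcal I}(y)$ throughout (7) gives (11). ∎

## V. Conclusion

The guarantees for the confidence intervals of [1] can be proved from first principles. A large quadratic penalty produces a set of maximizers $\mathcal F(\boldsymbol\mu_0)$ containing an almost feasible point. Since there are finitely many such sets, it also contains a feasible point, and this yields the endpoints. The error bounds and the coverage follow by evaluating at the actual labels.

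**Limitations and future work:** The paper simplifies proofs and does not narrow the intervals. The constant $\eta$ may be very small, so (9) is not proposed as a numerical method. Lower bounds on $\eta$ for common feature mappings could make it one. The counting step relies on a finite label set and polyhedral constraints, both of which are part of the setting of [1].

## Appendix: Theorem 1 contains Farkas' lemma

This appendix supports a claim in the Introduction and is not used in the proofs.

Suppose that $\mathbf b\in\mathbb R^d$ is not a non-negative combination of $\mathbf a_1,\ldots,\mathbf a_N$. Take $n=1$, $T=N+2$, and $\widehat{\boldsymbol\tau}=\boldsymbol\lambda=\mathbf 0$. Give the labels the feature vectors $\mathbf a_1,\ldots,\mathbf a_N,\mathbf 0,-\mathbf b$, in this order. The set $\mathcal U$ contains the point mass at label $N+1$.

Every $\mathrm p\in\mathcal U$ satisfies $\mathrm p_1(T)\,\mathbf b=\sum_{j\le N}\mathrm p_1(j)\,\mathbf a_j$, which forces $\mathrm p_1(T)=0$. Theorem 1(a) with $\mathcal I=\{1\}$ and $y=T$ then provides $\boldsymbol\mu$ such that

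$$
\max\{\mathbf a_1^\top\boldsymbol\mu,\ \ldots,\ \mathbf a_N^\top\boldsymbol\mu,\ 0,\ 1-\mathbf b^\top\boldsymbol\mu\}=0.
$$

Hence $\mathbf a_j^\top\boldsymbol\mu\le0$ for all $j$ and $\mathbf b^\top\boldsymbol\mu\ge1$, which is the non-trivial direction of Farkas' lemma.
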